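# Exact Sample Complexity of Distributional Policy Evaluation in the $p$-Wasserstein Distance and Suboptimality of Last-Iterate Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional policy evaluation estimates the law of the discounted return of a policy. For a tabular problem with effective horizon $H=(1-\gamma)^{-1}$, Peng, Zhang and Zhang proved that the last iterate of distributional temporal difference learning (TD) is nearly minimax optimal in the $1$-Wasserstein distance. They deduced that $\widetilde O(H^{2p+1}\varepsilon^{-2p})$ samples per state suffice in the $p$-Wasserstein distance. We determine how far this bound can be improved for every $p\ge2$.

We first find the minimax sample complexity up to a factor $1+o(1)$, uniformly in $\gamma$. When $1\ll\log(H/\varepsilon)\ll H$ and $|\mathcal S|/\delta\to\infty$, it is
$$
(1+o(1))\,\frac{H^{2p+1}\log(|\mathcal S|/\delta)}{e\,p^2\,(2\varepsilon)^{2p}\,\log(H/\varepsilon)} .
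$$
At higher accuracy the horizon exponent falls to $2p$. Averaged distributional TD, followed by an explicit smoothing of its quantiles, attains the exact constant.

We then show that no deterministic step-size schedule makes the last iterate minimax optimal. The best schedule loses a factor of exact order $\min\{\log(H/\varepsilon),\sqrt H\}$.

The main tool is a structural inequality: if the return distribution has a gap, no state can be visited often before the trajectory settles on one side of it.

## 1 Introduction

Risk-aware decisions depend on the whole distribution of the return, which is the object studied in distributional reinforcement learning [2]. The $p$-Wasserstein distance $W_p$ with $p>1$ is a natural loss for this purpose, because it penalizes placing even a small probability far from where it belongs.

The statistical theory is best understood for $p=1$. Peng, Zhang and Zhang [13] showed that the last iterates of non-parametric and categorical distributional TD (NTD and CTD) need $\widetilde O(H^3\varepsilon^{-2})$ samples per state, which matches the lower bound for value functions. Through the inequality $W_p^p\le H^{p-1}W_1$, they obtained $\widetilde O(H^{2p+1}\varepsilon^{-2p})$ for general $p$.

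That conversion is tight only if the misplaced mass travels a distance of order $H$, so the return distribution must have a wide gap. The $W_1$ bound, in turn, is tight for chains that revisit one state about $H$ times. These two requirements conflict, because a random number of revisits tends to fill gaps. This leads us to ask: *what is the true cost of $W_p$ accuracy, and can distributional TD achieve it?*

### 1.1 Contributions

We work in the synchronous setting of [13], with $p\ge2$, $\varepsilon\le1$ and no regularity assumptions. Write $\ell=\log(H/\varepsilon)$ and $L=\log(|\mathcal S|/\delta)$.

First, we prove a minimax lower bound with an explicit constant (Theorem 4.1) and attain it (Theorem 4.2). As $\ell,L\to\infty$, the minimax number of samples per state is asymptotic to
$$
\frac{H^{2p+1}L}{e\,p^2(2\varepsilon)^{2p}\,\ell}\quad\text{if }\ell\ll H,
\qquad\qquad
\frac{2H^{2p}L}{(2\varepsilon)^{2p}}\quad\text{if }\ell\gg H. \tag{1}
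$$
One formula covers both regimes and the transition between them.

Second, we prove a stronger lower bound for the last iterate of NTD and CTD, valid for every deterministic schedule and initialization. A schedule tapered linearly to zero matches it (Theorem 4.3). Thus the exponent $2p+1$ of [13] is exactly right for their algorithm when $\ell\le\sqrt H$. As $\varepsilon\to0$, the best last iterate has exponent $2p+\frac12$, while the averaged iterate has exponent $2p$.

Third, we quantify the conflict between gaps and revisits for arbitrary Markov reward processes (Theorem 5.1).

| | $\ell\le\sqrt H$ | $\sqrt H\le\ell\le H$ | $\ell\ge H$ |
|---|---|---|---|
| Upper bound of [13], omitting further logarithms | $H^{2p+1}$ | $H^{2p+1}$ | $H^{2p+1}$ |
| Best last iterate (Theorem 4.3) | $H^{2p+1}$ | $H^{2p+3/2}/\ell$ | $H^{2p+1/2}$ |
| Minimax (Theorems 4.1 and 4.2) | $H^{2p+1}/\ell$ | $H^{2p+1}/\ell$ | $H^{2p}$ |

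**Table 1.** Samples per state, in units of $L\varepsilon^{-2p}$. The last two rows are matching upper and lower bounds. Their ratio is logarithmic at polynomial accuracy and reaches $\sqrt H$ in the large-sample limit.

### 1.2 Related Work

**Theory of distributional policy evaluation.** Zhang et al. [17] proved the bound $\widetilde O(H^{2p+2}\varepsilon^{-2p})$ for a model-based estimator, and observed that $\varepsilon^{-2p}$ is unavoidable. Rowland et al. [16] and Peng et al. [13] obtained the near-optimal $W_1$ rate. Kaya and Hashemi [6], building on Peng [11], extended it to ordinary CTD on a Markov trajectory and sharpened the Cramér rate. Peng and Zhang [12] developed asymptotic inference for averaged NTD. Cheng and Zhang [4] obtained $W_p$ bounds and local minimax results for quantile fixed points. None of these works determines the worst-case horizon dependence for the unrestricted $W_p$ problem with $p>1$.

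**Techniques.** For independent samples, gaps in the support are known to cause the slow $W_p$ rate [3]. Self-loop examples and total-variance arguments go back to Azar, Munos and Kappen [1], and Pananjady and Wainwright [10] use parallel copies to obtain $\log|\mathcal S|$. Our expansion of the averaged iterate is that of Polyak and Juditsky [15]; see [7] for scalar TD. Linear decay as a substitute for averaging is known in convex optimization [5]. The blocking argument for Rademacher sums follows Montgomery-Smith [9].

Section 2 fixes notation and Section 3 defines the estimators. Section 4 states the statistical results and Section 5 the structural inequality. Section 6 derives the upper bounds, and the appendices contain the remaining proofs.

## 2 Backgrounds

### 2.1 Markov Decision Processes

A tabular MDP and a policy determine, for each state $s\in\mathcal S$, a joint law $P_s$ of the reward and next state $(r,s')\in[0,1]\times\mathcal S$. We call $(P_s)_{s\in\mathcal S}$ a *model*. Every such family arises, by letting the action name the next state. As in [13, Theorem 4.1], worst cases range over both the MDP and the policy.

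In each round $t=1,\dots,T$ we observe $Z_t(s)\sim P_s$ for every $s$, all independently.

From now on we divide returns by $H$. Along a trajectory $(s_j,r_j)_{j\ge0}$, put
$$
G_j=(1-\gamma)\sum_{i<j}\gamma^ir_i,\qquad G=G_\infty\in[0,1].
$$
Let $\eta(s)$ be the law of $G$ when $s_0=s$, and let $\mathcal F_j$ be the history up to $s_j$. Given $\mathcal F_j$, we have $G=G_j+\gamma^jG'$ with $G'\sim\eta(s_j)$.

The target accuracy becomes $\rho=\varepsilon/H$. An estimator $\hat\eta$ is *accurate* if, for every model on $\mathcal S$,
$$
\mathbb P\Big(\max_sW_p(\hat\eta(s),\eta(s))>\rho\Big)\le\delta .
$$

### 2.2 Metrics and the Distributional Bellman Operator

A law on $[0,1]$ with distribution function $F$ has quantile function $Q(u)=\int_0^1\mathbf 1\{F(x)<u\}\,dx$. The distance $W_p$ is the $L^p$ distance between quantile functions.

We identify a signed measure of mass zero with its distribution function in $L^2[0,1]$. We write $\|\cdot\|$ for this Cramér norm, and also for its maximum over states. For probability laws,
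$$
W_p^p(\nu,\nu')\le W_1(\nu,\nu')\le\|\nu-\nu'\|\le1.
$$

Let $B_r$ be the push-forward by $x\mapsto(1-\gamma)r+\gamma x$. The Bellman operator is $[\mathcal T\nu](s)=\mathbb E_{(r,s')\sim P_s}B_r\nu(s')$, and $\mathcal T\eta=\eta$. Its empirical version $\mathcal T_t$ uses $(r,s')=Z_t(s)$. On measures of mass zero, both have norm at most $\sqrt\gamma\le1-1/(2H)$.

### 2.3 Notation

Fix $p\ge2$. Throughout, $\gamma\in(0,1)$, $\varepsilon\in(0,1]$, $\delta\in(0,\frac12]$ and $|\mathcal S|\ge3$. Thus $\ell=\log(1/\rho)$ and $H\le1/\rho$.

Positive constants $c,C$ depend only on $p$. All statements assume that $\min\{\ell,L\}$ is sufficiently large, depending on $p$ and on the tolerance $a$ where one appears. The notation $o(1)$ refers to $\min\{\ell,L\}\to\infty$, uniformly in the other parameters.

Define
$$
m_k=\frac1{1-\rho^{p/k}},\qquad
\Psi=\max_{k\in\{1,2,\dots\}}\gamma^{2p(k-1)}m_k,\qquad
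T_\star=\frac{2\Psi L}{(2\rho)^{2p}} .
$$
We have $\max\{1,k/(p\ell)\}\le m_k\le1+k/(p\ell)$. Taking $k=1$ or $k=\lceil H/2\rceil$ for the lower bound, and using $k\gamma^{k-1}\le H$ for the upper bound, gives
$$
c(1+H/\ell)\le\Psi\le1+H/(p\ell). \tag{2}
$$
Since $\Psi\ge1$, we get $\Psi\to1$ when $H/\ell\to0$. When $H/\ell\to\infty$,
$$
\Psi\sim\frac{\max_kk\gamma^{2p(k-1)}}{p\ell}\sim\frac{H}{2ep^2\ell}.
$$
So $T_\star$ has the two forms in (1).

## 3 Distributional Temporal Difference Learning

### 3.1 Last and Averaged Iterates

Starting from laws $\eta_0(s)$ on $[0,1]$, NTD performs
$$
\eta_t=(1-\alpha_t)\eta_{t-1}+\alpha_t\mathcal T_t\eta_{t-1},\qquad\alpha_t\in[0,1].
$$
Our upper bounds concern two versions.

- The *averaged iterate* is $(T-T_0)^{-1}\sum_{t=T_0}^{T-1}\eta_t$, with $T_0=\lceil T/\ell\rceil$ and $\alpha_t\equiv\alpha=H^2\rho^{-1/2}/T$.
- The *tapered iterate* is $\eta_T$, with $\alpha_t=\dfrac{4H}{t+4H}\,u_t$ and $u_t=1-\dfrac{t-1}T$.

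For $g\in(0,1]$, put $w(g)=1/(T-T_0)$ in the first case. In the second, put $w(g)=C_0\sqrt H\,g^{-1/4}/T$, where $C_0$ is a large absolute constant.

### 3.2 Quantile Smoothing

If it is unclear on which side of a gap some mass belongs, placing it in the middle halves the worst displacement. The following operation does this for a law $\nu$ with distribution function $F$.

Let $K=\lceil\ell^{2/3}\rceil$ and $\tau=\ell\rho^p$. Call the cell $I_i=[(i-1)/K,i/K]$ *light* if $\nu(I_i)\le\tau$. From each maximal run of at least three consecutive light cells, remove the first and last cell. The interior of the union of the remaining cells is a *detected gap*.

Consider any family of disjoint open intervals in $[0,1]$ with total length $1-b$. For a member $J$ of length $g$, define
$$
k_J=\min\Big\{k\ge1:\gamma^k<\frac g{g+b}\Big\},\qquad
N(g)=\max\Big\{1,\Big\lfloor\frac2{3g}\Big\rfloor\Big\},\qquad
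n_J=N(g)\,m_{k_J}. \tag{3}
$$
Apply this to the detected gaps and set
$$
z_J=\sqrt{\tfrac12(1+\ell^{-1/2})\,w(g)\,n_J\,\big(L+\log(16/g)\big)}+\rho^p/\ell .
$$
Let $z(x)=z_J$ on $J$, and $z(x)=0$ outside the detected gaps. The *smoothed law* $\tilde\nu$ has quantile function
$$
\tilde Q(u)=\frac12\int_0^1\Big(\mathbf 1\{F(x)+z(x)<u\}+\mathbf 1\{F(x)-z(x)<u\}\Big)\,dx .
$$
Smoothing is applied separately at each state and uses no knowledge of the model.

## 4 Statistical Efficiency

### 4.1 Minimax Lower Bound

**Theorem 4.1.** *Fix $a\in(0,1)$. No estimator is accurate with $T\le(1-a)T_\star$.*

The hard models use two absorbing states, *good* with reward $1$ and *bad* with reward $0$. A *decision state* with parameters $(q,\theta)$ has three outcomes:

- with probability $q$ it stays, with reward $1$;
- with probability $(1-q)\theta$ it moves to bad, with reward $0$;
- otherwise it moves to good, with reward $1$.

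Its return equals $1$ with probability $1-\theta$, and equals $1-\gamma^j$ with probability $\theta(1-q)q^j$ for $j\ge0$. Increasing $q$ hides $\theta$ from the learner but narrows the effective gap below $1$. The maximum defining $\Psi$ balances these two effects. The proof is in Appendix B.1.

### 4.2 A Matching Upper Bound

**Theorem 4.2.** *Fix $a\in(0,1)$. For every initialization, the smoothed averaged iterate is accurate with $T=\lceil(1+a)T_\star\rceil$. Without smoothing, the averaged iterate is accurate with $T=\lceil CT_\star\rceil$.*

The minimax sample complexity is therefore $(1+o(1))T_\star$.

### 4.3 The Last Iterate

Put
$$
T_{\rm last}=\min\{H,\sqrt H\,\Psi\}\,L\rho^{-2p}\asymp\min\{\ell,\sqrt H\}\,T_\star .
$$

**Theorem 4.3.**

1. *Suppose $|\mathcal S|\ge H+3$ and $\delta\le1/|\mathcal S|$. Take any deterministic initialization and step sizes in $[0,1]$, possibly depending on $T,p,\gamma,\varepsilon,\delta,|\mathcal S|$. If the last iterate of NTD is accurate, then $T\ge cT_{\rm last}$.*
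2. *For every initialization, the tapered iterate is accurate with $T=\lceil CT_{\rm last}\rceil$.*

The reason is as follows. At a state $d$ steps ahead, the last iterate relies on rounds whose remaining total step size is close to $d$. Different depths thus use different rounds, and some depth $d\le H$ receives few of them. The hard model places its decision state at that depth. Part 1 is proved in Appendix B.2.

**Remark 1 (CTD).** Categorical projection on a grid of spacing $\iota$ moves mass by at most $\iota$. By induction, CTD and NTD with the same data and initialization stay within $\iota H$ in $W_\infty$. For the grid size $4H^3/\varepsilon^2$ required in [13], this is at most $\rho^2/4$. Hence Theorems 4.2 and 4.3 also hold for CTD.

**Remark 2 (Known rewards).** Paying reward $1$ on every transition from a decision state shrinks its return law towards $1$ by the factor $\gamma$. When $\ell\ll H$ we have $\gamma\to1$. So the first formula in (1) also holds with one action and known deterministic rewards.

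**Remark 3 (Small $p$).** Some restriction on $p$ is necessary. Let $H\ge4$ and $\theta=1$, and compare $q=\gamma$ with $q'=\gamma-u/H$, where $0<u\le1$. The two laws have the same atoms, so
$$
W_p^p\ge\sum_j(\gamma^j/H)^p\,|q^{j+1}-q'^{\,j+1}|\ge cuH^{1-p}.
$$
The divergence per sample is at most $2u^2/H$. Taking $u=CH^{p-1}\rho^p$, the two-point testing bound gives $T\ge cH^3\varepsilon^{-2p}\log(1/\delta)$ for small $\varepsilon$ and $\delta$. The exponent $2p$ is therefore unattainable for $p<3/2$.

## 5 A Visit Bound for Gaps in the Return Distribution

Fix a model and a starting state $s_0$. For a bounded function $f$, let $M_j=\mathbb E[f(G)\mid\mathcal F_j]$ and $X_j=M_{j+1}-M_j$.

**Theorem 5.1.** *Let $O\subset[0,1]$ be a union of disjoint open intervals, each of length at least $1/K$, with $\mathbb P(G\in O)\le\ell^2\rho^p$. Let $J$ be one of them, of length $g$. Let $f:[0,1]\to[0,1]$ be measurable, equal to $0$ to the left of $J$ and to $1$ to its right. Then there is a stopping time $\sigma$ such that:*

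1. *$\sum_j\mathbb E[\mathbf 1\{j\ge\sigma\}X_j^2]\le2\ell^{-10}$;*
2. *$\gamma^j\ge g$ whenever $j<\sigma$;*
3. *$\mathbb E\,\#\{j<\sigma:s_j=s\}\le(1+\ell^{-1/2})\,n_J$ for every state $s$.*

The proof inserts extra excursions from $s$ into two trajectories that end on opposite sides of $J$. Discounting pulls their returns together, so one of them must enter the gap or jump over it.

The next lemma shows that several gaps cost no more than the worst single gap.

**Lemma 5.2.** *For every finite family of disjoint open intervals in $[0,1]$,*
$$
\sum_J|J|^p\sqrt{n_J}\le\sqrt\Psi,\qquad\text{and}\qquad |J|^{2p-2}n_J\le8\Psi\sqrt{|J|}\ \text{ for each }J .
$$

Both results are proved in Appendix A.

## 6 Proof Outlines

Let $\nu$ be the averaged or tapered iterate, and assume $c\Psi\le T\rho^{2p}/L\le CH$. This covers all our upper bounds. With $\Lambda=\log(64|\mathcal S|T/\delta)\le CL\ell$, inequality (2) gives
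$$
HL/T\le C\ell\rho^{2p},\qquad H\Lambda/T\le C\ell^2\rho^{2p}. \tag{4}
$$
The lemmas of this section are proved in Appendix C.

### 6.1 Linear Expansion

Let $\xi_t=(\mathcal T_t-\mathcal T)\eta$. These variables are independent and centered, and $\|\xi_t\|\le1$.

**Lemma 6.1.** *There are deterministic weights $w_{t,j}\ge0$ such that, with probability at least $1-\delta/4$,*
$$
\Big\|\nu-\eta-\sum_{t=1}^T\sum_{j\ge0}w_{t,j}\mathcal T^j\xi_t\Big\|\le C\ell^2\rho^{p+1/4}.
$$
*For an absolute constant $C_1$, the weights satisfy*
$$
\sum_tw_{t,j}\le1,\qquad\sum_jw_{t,j}\gamma^{j/2}\le\frac{C_1H}T,\qquad w_{t,j}\le w(g)\ \text{ if }\gamma^j\ge g. \tag{5}
$$

### 6.2 From Distribution Functions to Quantiles

For a state $s_0$, let $F$ and $F_\eta$ be the distribution functions of $\nu(s_0)$ and $\eta(s_0)$. Let $D_i$ be the average of $F-F_\eta$ over $I_i$.

**Lemma 6.2.** *With probability at least $1-\delta$, the following hold for every $s_0$.*

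1. *$\|F-F_\eta\|\le C_2\sqrt{HL/T}+o(\rho^p)$ for an absolute constant $C_2$. In particular, $\max_i|D_i|=o(\tau)$.*
2. *$|D_i|\le z_J$ for every cell $I_i$ of every detected gap $J$.*

**Lemma 6.3.** *Suppose $w(g)\le Cg^{-1/4}\rho^{2p}/(\Psi L)$. Define $E$ by $E^p=2^{1-p}\sum_Jz_J|J|^p$, summing over the detected gaps of $\nu(s_0)$. On the event of Lemma 6.2,*
$$
W_p(\tilde\nu(s_0),\eta(s_0))\le E+o(\rho),\qquad W_p(\nu(s_0),\eta(s_0))\le2E+o(\rho).
$$

### 6.3 Analysis of Theorem 4.2

Here $w(g)=(1+o(1))/T$. Use $\sqrt{L+\log(16/g)}\le\sqrt L+\sqrt{\log(16/g)}$, and apply the two parts of Lemma 5.2 to the two terms. This gives
$$
E^p\le2^{1-p}\sqrt{\frac{(1+o(1))\Psi}{2T}}\,(\sqrt L+C)+\frac{\rho^p}\ell
=\rho^p\Big(\sqrt{T_\star/T}+o(1)\Big).
$$
Both claims now follow from Lemma 6.3. ∎

### 6.4 Analysis of Theorem 4.3, Part 2

Let $T=\lceil C_3T_{\rm last}\rceil$. If $H\le\sqrt H\Psi$, part 1 of Lemma 6.2 gives
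$$
W_p^p(\nu(s_0),\eta(s_0))\le\big(C_2/\sqrt{C_3}+o(1)\big)\rho^p.
$$
Otherwise $w(g)\le C_0g^{-1/4}\rho^{2p}/(C_3\Psi L)$, and the second part of Lemma 5.2 gives
$$
E^p\le\frac{C\rho^p}{\sqrt{C_3L}}\sum_J|J|\sqrt{|J|^{1/4}\big(L+\log(16/|J|)\big)}+\frac{\rho^p}\ell
\le\Big(\frac C{\sqrt{C_3}}+o(1)\Big)\rho^p,
$$
where $C$ does not depend on $C_3$. Lemma 6.3 then applies. In either case a large $C_3$ suffices. ∎

## 7 Conclusions

For $p\ge2$, the $W_p$ sample complexity $H^{2p+1}L\varepsilon^{-2p}$ can be reduced by a factor of order $\min\{\log(H/\varepsilon),H\}$ and no more. Averaging and quantile smoothing attain the exact constant. The last iterate remains a factor $\min\{\log(H/\varepsilon),\sqrt H\}$ away, even with the best deterministic schedule. We have not settled the range $1<p<2$, where Remark 3 shows that an additional obstruction appears, nor the case of Markovian data.

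## Appendix A. Omitted Proofs in Section 5

### A.1 Proof of Theorem 5.1

**The stopping time.** Let $\sigma$ be the first $j$ at which
$$
M_j\notin[\ell^{-10},1-\ell^{-10}]\qquad\text{or}\qquad\mathbb P(G\in O\mid\mathcal F_j)>\ell^{12}\rho^p.
$$
Before $\sigma$, each side of $J$ has conditional probability at least $\ell^{-10}/2$. The conditional law of $G$ lives on an interval of length $\gamma^j$, so part 2 follows and $\sigma$ is bounded.

By Doob's inequality, the second condition ever occurs with probability at most $\ell^{-10}$. The sum in part 1 is therefore at most $\mathbb E[M_\sigma(1-M_\sigma)]\le2\ell^{-10}$.

For part 3, fix $s$. Let $t$ be the largest time with $\mathbb P(t<\sigma,\,s_t=s)>0$; if there is none, the claim is trivial. A history in this event gives a map $\varphi(x)=y+\gamma^tx$ with the following property. For $G'\sim\eta(s)$, the point $\varphi(G')$ lies on each side of $J$ with probability at least $\ell^{-10}/2$, and lies in $O$ with probability at most $\ell^{12}\rho^p$.

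**Inserting excursions.** Let $G^+$ and $G^-$ have the law of $G'$ conditioned on $\varphi(G')$ lying to the right and to the left of $J$, respectively. Independently, run a new trajectory from $s$, with partial returns $G_v$.

Put $h=\lfloor H/(4K)\rfloor$ and $n_0=\min\{n:\gamma^n<g\}$. Then $k_J\le n_0\le1+H\log K$, and
$$
\lceil n_0/(h+1)\rceil\le2+4K\log K\le\ell^{3/4}.
$$
Fix $n\le n_0$. For $0\le i\le\lceil n/(h+1)\rceil$, let $v_i$ be the first visit to $s$ at or after time $\min\{i(h+1),n\}$. When $v_i<\infty$, put
$$
x_i^\pm=\varphi(G_{v_i}+\gamma^{v_i}G^\pm).
$$
The law of $G^\pm$ has density at most $2\ell^{10}$ with respect to $\eta(s)$. The strong Markov property thus gives $\mathbb P(v_i<\infty,\,x_i^\pm\in O)\le2\ell^{22}\rho^p$. Hence
$$
\mathbb P(\text{some }x_i^\pm\text{ is defined and lies in }O)\le\ell^{23}\rho^p. \tag{6}
$$

We also have two pathwise facts. First,
$$
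x_i^+-x_i^-=\gamma^{v_i}(x_0^+-x_0^-). \tag{7}
$$
Second, suppose $v_i<v_{i+1}<\infty$, and let $\lambda$ be the length of the excursion ending at $v_{i+1}$. This excursion starts before time $n$, and $v_{i+1}-v_i\le h+\lambda$. Since the rewards and $G^\pm$ lie in $[0,1]$,
$$
|x_{i+1}^\pm-x_i^\pm|\le\gamma^t(1-\gamma^{h+\lambda})\le\frac1{4K}+\gamma^t(1-\gamma^\lambda). \tag{8}
$$

Call an excursion *short* if $\lambda\le h$, *long* if $\gamma^t(1-\gamma^\lambda)\ge3g/4$, and *medium* otherwise. No short excursion is long, because $g\ge1/K$. Infinite excursions are long, because $\gamma^t\ge g$.

**Short excursions.** Let $q$ be the probability of a short excursion, and take $n=k_J$. Suppose the first $k_J$ excursions are short and no $x_i^\pm$ lies in $O$.

By (8), all steps are at most $1/(2K)$, so each of the two sequences stays in one component of $[0,1]\setminus O$. Let $d\ge g$ be the distance between these components, and let $b=1-|O|$. Initially $x_0^+-x_0^-\le d+b$. By (7) and (3), the final distance is at most $\gamma^{k_J}(d+b)<d$, a contradiction.

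So (6) gives $q^{k_J}\le\ell^{23}\rho^p$. By concavity of $y\mapsto1-e^{-y}$,
$$
1-q\ge\Big(1-\frac{23\log\ell}{p\ell}\Big)\frac1{m_{k_J}} .
$$

**Medium excursions.** Let $q'$ be the probability that an excursion is medium, given that it is not short. Take $n=n_0$. Suppose the first $\lceil n_0/(h+1)\rceil$ non-short excursions are medium and no $x_i^\pm$ lies in $O$.

Then no long excursion starts before $n_0$. By (8), all steps are smaller than $g$, so neither sequence crosses $J$. But their final distance is at most $\gamma^{n_0}<g$, again a contradiction.

So (6) gives $q'\le(\ell^{23}\rho^p)^{\ell^{-3/4}}\le\exp(-\ell^{1/4})$. A long excursion therefore has probability
$$
(1-q)(1-q')\ge\frac1{(1+\ell^{-1/2})\,m_{k_J}}. \tag{9}
$$

**Long excursions.** Suppose the original trajectory completes $i\ge1$ long excursions from $s$ by time $t$, and the shortest has length $\lambda$. Then $i\lambda\le t$, so
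$$
\frac{3g}4\le\gamma^{i\lambda}(1-\gamma^\lambda)\le\frac{i^i}{(i+1)^{i+1}}\le\frac1{2(i+1)} .
$$
Thus every visit to $s$ before $\sigma$ is preceded by at most $N(g)-1$ long excursions.

Extend the excursions from $s$ to an infinite independent and identically distributed sequence. The number of visits before $\sigma$ is at most the index of the $N(g)$-th long excursion. By (9), this index has mean at most $(1+\ell^{-1/2})n_J$. ∎

### A.2 Proof of Lemma 5.2

Write $g=|J|$ and $k=k_J$, so that $\gamma^{k-1}\ge g/(g+b)$. For an integer $i\ge1$, the inequality $1-y^i\le i(1-y)$ gives $m_k\le i\,m_{\lceil k/i\rceil}$. Since $\lceil k/i\rceil-1\le(k-1)/i$, we get $m_k\le i\Psi((g+b)/g)^{2p/i}$. As $g+b\le1$ and $p\ge2$,
$$
g^{2p}m_k\le i\Psi\,g^{4-4/i}(g+b)^{4/i}. \tag{10}
$$
Taking $i=8$ and using $gN(g)\le1$ proves the second claim.

The lengths sum to $1-b$. So the first claim follows if $(1-b)^2g^{2p-2}n_J/\Psi\le1$ for each $J$.

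If $g\ge\frac12$, take $i=1$ and put $y=1-b-g\ge0$. The square root of this ratio is at most
$$
(1+y/g)(1-y)^2\le e^{y/g-2y}\le1.
$$

If $g<\frac12$, take $i=4$. By the arithmetic–geometric mean inequality, the ratio is at most
$$
4gN(g)(1-b)^2(g+b)\le\tfrac{16}{27}\,gN(g)\,(1+g)^3.
$$
For $\frac13<g<\frac12$ we have $N(g)=1$, and the right side is at most $1$. For $g\le\frac13$ we have $gN(g)\le\frac23$, and it is at most $2048/2187$. ∎

## Appendix B. Proofs of the Lower Bounds

### B.1 Proof of Theorem 4.1

Let $k$ attain the maximum defining $\Psi$, and put $g=\gamma^{k-1}$. Since $\Psi g^{-2p}=m_k\le2m_{\lceil k/2\rceil}\le2\Psi g^{-p}$, we have $g^p\ge\frac12$. Define
$$
q^k=\rho^p/\ell,\qquad2z=(2\rho/g)^p+2\rho^p/\ell,\qquad\theta_\pm=\tfrac12\pm z .
$$
Then $z=o(1)$, and concavity gives $1-q\le(1+o(1))/m_k$.

Compare the decision states $(q,\theta_-)$ and $(q,\theta_+)$. For $u\in(\theta_-,\theta_+(1-q^k))$, the first has quantile $1$ and the second has quantile at most $1-g$. Their return laws thus satisfy
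$$
W_p^p\ge(2z-q^k)g^p>(2\rho)^p.
$$
An estimate with error at most $\rho$ therefore identifies the sign.

Let $R_\pm$ be the log-likelihood ratio of $\theta=\frac12$ against $\theta_\pm$, based on $T$ samples. Under $\theta=\frac12$, each has mean
$$
I=-\tfrac12T(1-q)\log(1-4z^2)\le(1+o(1))\frac{T(2\rho)^{2p}}{2\Psi}\le(1-a+o(1))L
$$
and variance at most $3I$. By Chebyshev's inequality, both are at most $I+4\sqrt I$ with probability at least $\frac12$. The Bayes error for a uniform sign is therefore
$$
\tfrac12\,\mathbb E_{1/2}\min\{e^{-R_+},e^{-R_-}\}\ge\tfrac14e^{-I-4\sqrt I}\ge e^{-(1-a/2)L}.
$$

Now use $|\mathcal S|-2\ge|\mathcal S|/3$ decision states with independent uniform signs. The posterior factorizes over them. So the probability of identifying every sign is at most
$$
\exp\big(-\tfrac13|\mathcal S|e^{-(1-a/2)L}\big)=\exp\big(-\tfrac13\delta e^{aL/2}\big)\le e^{-2\delta}<1-\delta .\qquad∎
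$$

### B.2 Proof of Theorem 4.3, Part 1

If $H$ is bounded by a constant, Theorem 4.1 gives the claim. So assume that $H$ is large and that the last iterate is accurate.

**A random-walk representation.** Take independent coins $\kappa_t\sim\mathrm{Bernoulli}(\alpha_t)$, and put $S_t=\sum_{i\ge t}\kappa_i$. A walker starts at $s$ and scans the rounds $T,T-1,\dots,1$. When $\kappa_t=1$, it takes the transition sampled in round $t$ at its current state. At the end it adds $\gamma^{S_1}$ times a draw from $\eta_0$ at its final state. Unrolling the update shows that, given the data, its return has law $\eta_T(s)$.

Consider the two models consisting of self-loops, with all rewards $0$ and with all rewards $1$. The errors in the estimated means are deterministic and add up to $\mathbb E\gamma^{S_1}$. Accuracy forces $\mathbb E\gamma^{S_1}\le2\rho$. Since $\gamma^H\ge\frac14$, it follows that $\mathbb P(S_1<5H)=o(1)$.

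**Choosing the depth.** Put
$$
m=m_{\lceil H\rceil},\qquad R=8m+6\sqrt H,\qquad\bar S_t=\mathbb ES_t.
$$
Then $m\ge\Psi/2$ and $8m\le H$. As $d$ ranges over the multiples of $\lceil3R\rceil$ in $[0,H]$, the windows
$$
\mathcal W_d=\{t:|\bar S_t-d|\le R\}
$$
are disjoint. Choose $d$ with $|\mathcal W_d|\le4RT/H$.

The hard model starts at $s_0$, follows $d$ deterministic steps with reward $1$, and reaches a decision state with $q=1-1/m$ and $\theta=\frac12$. Since $q^{\lceil H\rceil}=\rho^p$, the true law has mass $\frac12$ at $1$ and mass at least $\frac12-\rho^p$ on $[0,\frac{15}{16}]$.

Let $\hat F=\eta_T(s_0)([0,\frac{31}{32}])$. Any coupling with the true law must move mass at least $|\hat F-\frac12|-\rho^p$ by at least $\frac1{32}$. Hence
$$
W_p(\eta_T(s_0),\eta(s_0))\le\rho\quad\Longrightarrow\quad|\hat F-\tfrac12|\le(32^p+1)\rho^p. \tag{11}
$$

**Few samples carry much of the weight.** Describe the data at the decision state by exit indicators $e_t\sim\mathrm{Bernoulli}(1/m)$ and independent uniform signs $\omega_t$, where $+1$ means bad. The walker uses at most one sign. So, given $e=(e_t)$,
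$$
\hat F=v_0+\tfrac12\sum_tv_t\omega_t,\qquad v_t=0\ \text{ unless }e_t=1.
$$
Here $v_t$ is the expectation, over walks that exit in round $t$, of the change in $\mathbf 1\{\text{return}\le\frac{31}{32}\}$ when the exit is switched from good to bad.

Let $\mathcal G$ be the event that the following all hold:

- $S_1\ge5H$;
- the walker exits within $8m$ attempts;
- $|S_t-\bar S_t|\le6\sqrt H$ for all $t$ with $\bar S_t\le3H+1$.

Kolmogorov's maximal inequality bounds the probability that the last condition fails by $\frac19$. So $\mathbb P(\mathcal G^c)\le o(1)+e^{-7}+\frac19\le\frac18$.

On $\mathcal G$, the exit round $t$ satisfies $d<S_t\le d+8m\le2H$. The increments of $\bar S$ are at most $1$, so the last condition forces $\bar S_t\le3H$, and then $t\in\mathcal W_d$. Also, a bad exit gives return at most $\frac{15}{16}+e^{-5}<\frac{31}{32}$, while a good exit gives at least $1-e^{-5}>\frac{31}{32}$. Consequently
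$$
\sum_{t\in\mathcal W_d}v_t\ge1-2\,\mathbb P(\mathcal G^c\mid e).
$$
By Markov's inequality, this sum is at least $\frac12$ with probability at least $\frac12$. Likewise, $\mathcal W_d$ contains at most $n=16RT/(mH)$ exit rounds with probability at least $\frac34$. Both hold with probability at least $\frac14$. Fix such an $e$.

**Anti-concentration.** Let $y=\lfloor\frac13\log(1/\delta)\rfloor$, which is at least $cL$. Split the exit rounds in $\mathcal W_d$ into at most $y$ blocks, each of size at most $\lceil n/y\rceil$.

A Rademacher sum $X$ satisfies $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality and symmetry, each block $\mathcal B$ satisfies
$$
\sum_{\mathcal B}v_t\omega_t\ge\frac12\Big(\sum_{\mathcal B}v_t^2\Big)^{1/2}\ge\frac{\sum_{\mathcal B}|v_t|}{2\sqrt{\lceil n/y\rceil}}
$$
with probability at least $3/32$. The blocks are independent, and the remaining terms have a nonnegative sum with probability at least $\frac12$. The same holds with all signs reversed.

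Choose the direction according to the sign of $v_0-\frac12$. Then
$$
\mathbb P\Big(|\hat F-\tfrac12|\ge\frac1{8\sqrt{\lceil n/y\rceil}}\Big)\ge\frac18\Big(\frac3{32}\Big)^y>\delta .
$$
By (11), accuracy requires $n\ge cy\rho^{-2p}$. Thus $T\ge c\,(mH/R)\,L\rho^{-2p}$. Finally, $mH/R\ge c\min\{H,\sqrt H\Psi\}$. ∎

## Appendix C. Omitted Proofs in Section 6

We use four known facts.

- **Azuma in Hilbert spaces** [14, Theorem 3.5]. If martingale differences satisfy $\|U_t\|\le\beta_t$ for deterministic $\beta_t$, then $\|\sum U_t\|\le(2x\sum\beta_t^2)^{1/2}$ with probability at least $1-2e^{-x}$.
- **Freedman in Hilbert spaces** [13, Theorem 5.1]. If $\|U_t\|\le\beta$ and $\sum\mathbb E_{t-1}\|U_t\|^2\le v$, then $\mathbb P(\|\sum U_t\|\ge y)\le2\exp\{-y^2/(2v+2\beta y/3)\}$.
- **Bernstein** [8]. For independent centered real variables with the same bounds, $|\sum U_t|\le\sqrt{2vx}+\beta x/3$ with probability at least $1-2e^{-x}$.
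- **Small atoms.** A sum of independent Bernoulli variables with total variance $v$ has no atom larger than $C/\sqrt v$. This follows by Fourier inversion, since its characteristic function has modulus at most $e^{-v(1-\cos x)}$.

### C.1 Proof of Lemma 6.1

Let $\Delta_t=\eta_t-\eta$ and $\mathcal A_t=I-\alpha_t(I-\mathcal T)$. Then $\|\mathcal A_t\|\le1-\alpha_t/(2H)$, and
$$
\begin{aligned}
\Delta_t&=\mathcal A_t\Delta_{t-1}+\alpha_t(\mathcal T_t-\mathcal T)\eta_{t-1}\\
&=\mathcal A_t\Delta_{t-1}+\alpha_t\xi_t+\alpha_t(\mathcal T_t-\mathcal T)\Delta_{t-1}.
\end{aligned} \tag{12}
$$
We apply Azuma's inequality with $x=\Lambda$, at each state, in two stages. First we unroll the first line of (12), whose noise has norm at most $\alpha_t$, to bound every $\|\Delta_t\|$. Then we control the last term of the second line, after multiplying it by the predictable indicator that $\Delta_{t-1}$ obeys its bound. The total failure probability is at most $2|\mathcal S|(T+1)e^{-\Lambda}\le\delta/4$.

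**Averaged iterate.** By (4), $\alpha\le1$. For $t\ge T_0$, the first stage gives
$$
\|\Delta_t\|\le e^{-\alpha t/(2H)}+2\sqrt{\alpha H\Lambda}\le3\sqrt{\alpha H\Lambda}.
$$
The last step uses $\alpha T_0/H\ge\rho^{-1/2}/\ell$ and $\alpha H\Lambda\ge c\rho^{2p}$.

Let $\mathcal R=\sum_j\mathcal T^j$, whose norm is at most $2H$. Summing (12) gives
$$
\sum_{t>T_0}\Delta_{t-1}=\sum_{t>T_0}\mathcal R\xi_t+\sum_{t>T_0}\mathcal R(\mathcal T_t-\mathcal T)\Delta_{t-1}-\alpha^{-1}\mathcal R(\Delta_T-\Delta_{T_0}).
$$
So we take $w_{t,j}=\mathbf 1\{t>T_0\}/(T-T_0)$, which satisfies (5). By the second stage, the remainder is at most
$$
C\sqrt{\alpha H\Lambda}\Big(H\sqrt{\frac\Lambda T}+\frac H{\alpha T}\Big)
=CH^{3/2}\rho^{-1/4}\,\frac{H\Lambda}T+C\rho^{1/4}\sqrt{\frac{H\Lambda}T}.
$$
This is at most $C\ell^2\rho^{p+1/4}$, by (4), $H\le1/\rho$ and $p\ge2$.

**Tapered iterate.** Since $\alpha_i/(4H)\ge1/(i+4H)-1/T$,
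$$
\pi_{k,t}:=\prod_{i=k+1}^t\Big(1-\frac{\alpha_i}{4H}\Big)\le e\,\frac{k+4H+1}{t+4H+1}.
$$
Hence $\pi_{0,t}\le CH/t$ and $\alpha_k\pi_{k,t}\le Cu_kH/t$.

The first stage gives $\|\Delta_t\|\le CH\sqrt{\Lambda/t}$. Since also $\|\Delta_t\|\le1$, we get $\sum_t\|\Delta_{t-1}\|^2\le CH\sqrt{\Lambda T}$. The second stage then gives
$$
\Big\|\Delta_T-\sum_t\alpha_t\mathcal A_T\cdots\mathcal A_{t+1}\xi_t\Big\|
\le\frac{CH}T+C\Big(\frac{H^2\Lambda}T\Big)^{3/4}\le C\ell^2\rho^{p+1/4}.
$$

With the coins of Appendix B.2, the weights are $w_{t,j}=\alpha_t\,\mathbb P(S_{t+1}=j)$. This is the probability that round $t$ supplies the walker's $(j+1)$-th step, so $\sum_tw_{t,j}\le1$. Moreover,
$$
\sum_jw_{t,j}\gamma^{j/4}=\alpha_t\,\mathbb E\gamma^{S_{t+1}/4}\le\alpha_t\pi_{t,T}\le Cu_tH/T.
$$
This proves the second bound in (5). It also proves the third when $u_t\le4/\sqrt H$.

Suppose instead that $u_t>4/\sqrt H$, so $H>16$. Tilt the law of the coins by $\gamma^{S_{t+1}/4}$. They remain independent, with means in $[\gamma^{1/4}\alpha_i,\alpha_i]$. For $i>\max\{t,T/2\}$ we have $2Hu_i/T\le\alpha_i\le\frac12$. So the tilted variance of $S_{t+1}$ is at least $cHu_t^2$, and its tilted atoms are at most $C/(\sqrt Hu_t)$. Therefore $w_{t,j}\gamma^{j/4}\le C\sqrt H/T$. ∎

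### C.2 Proof of Lemma 6.2

Fix $s_0$, and let $Y=\sum_{t,j}w_{t,j}[\mathcal T^j\xi_t](s_0)$. By (5), $Y$ is a sum over $t$ of independent centered terms of norm at most $C_1H/T$. For Lipschitz $f$, write $Y(f)=-\int_0^1f'(x)Y(x)\,dx$. This is the integral of $f$ against $Y$, viewed as a signed measure.

**A variance inequality.** Take a trajectory from $s_0$, independent of the data. Let $X_j(\zeta)$ be the value of the martingale difference $X_j$ of Section 5 when the transition $(r_j,s_{j+1})$ is set to $\zeta$.

For $\mathcal F_j$-measurable indicators $\chi_j$, define
$$
Y(f,\chi)=\sum_{t,s}\ \sum_jw_{t,j}\,\mathbb E\big[\chi_j\mathbf 1\{s_j=s\}X_j(\zeta)\big]\Big|_{\zeta=Z_t(s)} .
$$
The measure $[\mathcal T^j\xi_t](s_0)$ is the expected push-forward of $\xi_t(s_j)$ by $x\mapsto G_j+\gamma^jx$. Hence $Y(f,1)=Y(f)$.

The terms indexed by $(t,s)$ are independent and centered. Apply Cauchy–Schwarz to each, integrate over $\zeta\sim P_s$, and use $\sum_tw_{t,j}\le1$. For any numbers $a_j>0$, this yields
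$$
\operatorname{Var}Y(f,\chi)\le\Big(\max_{t,s}\sum_jw_{t,j}a_j\,\mathbb E[\chi_j\mathbf 1\{s_j=s\}]\Big)\sum_ja_j^{-1}\,\mathbb E[\chi_jX_j^2]. \tag{13}
$$

Put $V_j=\sum_{i\ge j}\mathbb E[\chi_iX_i^2]$, which is at most $\mathbb E\operatorname{Var}(f(G)\mid\mathcal F_j)$. If $V_j\le\beta\gamma^j$ for all $j$, summation by parts gives $\sum_j\gamma^{-j/2}\mathbb E[\chi_jX_j^2]\le2\beta$.

For $K$-Lipschitz $f$, we have $V_j\le\min\{V_0,K^2\gamma^{2j}\}\le K\sqrt{V_0}\,\gamma^j$. So (13) with $a_j=\gamma^{j/2}$ gives
$$
\operatorname{Var}Y(f,\chi)\le CK\sqrt{V_0}\,H/T. \tag{14}
$$

**Part 1.** Take $f=\mathbf 1_{[0,x]}$ and $\chi=1$. The integral of $V_j$ over $x$ is at most $\gamma^j$, because the conditional law of $G$ lives on an interval of that length. Apply (13) with $a_j=\gamma^{j/2}$ to finite sums over $j$, integrate over $x$, and pass to the limit. This gives $\mathbb E\|Y\|^2\le2C_1H/T$.

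Freedman's inequality now gives $\|Y\|\le C_2\sqrt{HL/T}$ with probability at least $1-\delta/(4|\mathcal S|)$. Together with Lemma 6.1, this proves the norm bound. By (4),
$$
|D_i|\le\sqrt K\,\|F-F_\eta\|\le C\ell^{5/6}\rho^p=o(\tau).
$$

**Part 2.** Let $f_i$ be the ramp that rises linearly from $0$ to $1$ across $I_i$. By Lemma 6.1,
$$
|D_i|=|Y(f_i)|+o(\rho^p/\ell).
$$

Call a cell *rare* if its $\eta(s_0)$-mass is at most $4\tau$. The maximal runs of rare cells are deterministic. In each run, of length $g^*$ say, choose one cell $i^*$.

For any cell $i$ of that run, $f_i-f_{i^*}$ vanishes outside the run. So it has $V_0\le4K\tau$, and (14) and (4) give
$$
\sqrt{\Lambda\operatorname{Var}Y(f_i-f_{i^*})}\le C\ell\rho^p(K^3\tau)^{1/4}=o(\rho^p/\ell).
$$
Apply Bernstein's inequality to each $Y(f_{i^*})$ with $x=L+\log(16/g^*)\le\Lambda$, and to each $Y(f_i-f_{i^*})$ with $x=\Lambda$. The linear terms are at most $C\sqrt KH\Lambda/T=o(\rho^p/\ell)$. The lengths $g^*$ sum to at most $1$, so the total failure probability is at most $\delta/(4|\mathcal S|)$. Outside that event, every rare cell satisfies
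$$
|Y(f_i)|\le\sqrt{2\big(L+\log(16/g^*)\big)\operatorname{Var}Y(f_i)}+o(\rho^p/\ell). \tag{15}
$$

Now let $I_i$ be a cell of a detected gap $J$ of length $g$. This cell and both its neighbors are light. The function $f_{i-1}-f_{i+1}$ dominates $\mathbf 1_{I_i}$ and vanishes outside these three cells. Hence
$$
\eta(s_0)(I_i)\le3\tau+|D_{i-1}|+|D_{i+1}|\le4\tau.
$$
Thus $I_i$ is rare and $g^*\ge g$. Also, the union $O$ of the detected gaps has true mass at most $4K\tau\le\ell^2\rho^p$.

Theorem 5.1 holds for every such $O$. We may therefore apply it to the realized gaps to bound the deterministic number $\operatorname{Var}Y(f_i)$. Split $Y(f_i)$ according to $j<\sigma$ and $j\ge\sigma$.

For the first piece, use (13) with $a_j=1$, parts 2 and 3 of Theorem 5.1, the last bound in (5), and $\sum_j\mathbb EX_j^2\le\frac14$. For the second piece, use (14) and part 1 of Theorem 5.1. We obtain
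$$
\sqrt{\operatorname{Var}Y(f_i)}\le\tfrac12\sqrt{(1+\ell^{-1/2})\,w(g)\,n_J}+C\ell^{-2}\sqrt{H/T}.
$$
By (4), the last term contributes $O(\ell^{-3/2}\sqrt{\log\ell}\,\rho^p)=o(\rho^p/\ell)$ to (15). So $|D_i|\le z_J$. A union bound over $s_0$ completes the proof. ∎

### C.3 Proof of Lemma 6.3

Since $g\ge1/K$ and $k_J\le1+H\log K$, we have $n_J\le CK\Psi\log K$. The assumption on $w$ then gives $z_J\le CK^{5/8}(\log K)\rho^p=o(\tau)$.

For $u\in(0,1)$, define
$$
\begin{aligned}
\mathcal V_u&=\{x\text{ in a detected gap}:|F(x)-u|\le z(x)\},\\
\mathcal U_u&=\{x:\mathbf 1\{F(x)<u\}\ne\mathbf 1\{F_\eta(x)<u\}\}.
\end{aligned}
$$
Put $A(u)=\frac12|\mathcal V_u|$ and $B(u)=|\mathcal U_u\setminus\mathcal V_u|$.

Up to a null set of pairs $(x,u)$, the average of the two indicators defining $\tilde Q$ equals $\frac12$ on $\mathcal V_u$, and equals $\mathbf 1\{F(x)<u\}$ elsewhere. So, almost everywhere,
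$$
|\tilde Q-Q_\eta|\le A+B,\qquad|\tilde Q-Q_\nu|\le A.
$$
It remains to show that $\|A\|_p\le E$ and $\|B\|_p=o(\rho)$.

**The term $A$.** Two detected gaps are separated by a cell of $\nu(s_0)$-mass greater than $\tau$, and $\tau>2\max_Jz_J$. So $\mathcal V_u$ meets at most one gap. The contribution of $J$ to $A$ is at most $|J|/2$ pointwise, and its integral is at most $z_J|J|$. Therefore
$$
\|A\|_p^p\le2^{1-p}\sum_Jz_J|J|^p=E^p.
$$

**The term $B$.** The set $\mathcal U_u$ is an interval on which $u$ lies between $F$ and $F_\eta$, in a fixed order. Let $I_{i_0},\dots,I_{i_1}$ be the cells it contains. On each of them, the average $\bar F_i$ of $F$ satisfies $|\bar F_i-u|\le|D_i|$.

For $i_0<i<i_1$ and $x\in I_i$, monotonicity gives
$$
\bar F_{i-1}\le F(x-)\le F(x)\le\bar F_{i+1}.
$$
So these cells have mass at most $2\max_j|D_j|\le\tau$, and are light. Hence the cells $i_0+2,\dots,i_1-2$ belong to a single detected gap $J$. By the same display and part 2 of Lemma 6.2, we have $|F-u|\le z_J$ on the cells $i_0+3,\dots,i_1-3$.

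It follows that $B(u)\le8/K$. Also, $\int_0^1B(u)\,du\le\int_0^1|F-F_\eta|\,dx\le C\sqrt\ell\,\rho^p$. Therefore
$$
\|B\|_p^p\le C(8/K)^{p-1}\sqrt\ell\,\rho^p\le C\ell^{-1/6}\rho^p=o(\rho^p).\qquad∎
$$
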